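# Strictly Δ-modular cographic polytopes with no compact approximate formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paat, Walsh and Xu give a compact extended formulation for the integer hull of a translated cone whose constraint matrix is strictly $\Delta$-modular and has a cographic row matroid. We show that without the cone assumption, not even an approximate version of their theorem holds. For each fixed $\Delta\ge2$ we construct a family of polytopes that satisfy both assumptions on the matrix. In dimension $n$, every linear relaxation of their integer hull that has a finite integrality gap needs size $2^{\Omega(n^{1/20})}$, even with arbitrary real coefficients. The polytopes describe bipartite perfect matchings with one congruence constraint. The bound carries over to monotone linear programs that decide whether such a matching exists.

## 1 Introduction

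Let $\mathbf A\in\mathbb Z^{m\times n}$ have rank $n$, let $\mathbf b\in\mathbb Z^m$, and write $\mathcal P(\mathbf A,\mathbf b):=\{\mathbf x\in\mathbb R^n:\mathbf A\mathbf x\le\mathbf b\}$. The matrix is **strictly $\Delta$-modular** if each of its nonsingular $n\times n$ submatrices has determinant $\pm\Delta$. The **size** of a polyhedron is the least number of inequalities in a linear system that projects onto it.

Building on Conforti et al. [7], Paat, Walsh and Xu [21] prove that for fixed $\Delta$, the integer hull $\operatorname{conv}(\mathcal P(\mathbf A,\mathbf b)\cap\mathbb Z^n)$ has size $O(n^\Delta)$ provided that

- (i) $\mathbf A$ is strictly $\Delta$-modular,
- (ii) the row matroid of $\mathbf A$ is cographic, and
- (iii) $\mathbf b\in\operatorname{span}(\mathbf A)$, that is, $\mathcal P(\mathbf A,\mathbf b)$ is a translated cone.

They also observe that for $\Delta=2$, Conditions (ii) and (iii) are necessary, using examples of Cevallos et al. [5] and Jia et al. [14].

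These examples rule out exact descriptions. One might still hope to trade Condition (iii) for a loss in accuracy. Indeed, under (i) and (ii), the cone at each vertex satisfies all three conditions, and for $\Delta=2$ these cones determine the integer hull [27].

We test this hope against a very weak requirement. A **relaxation** is a polyhedron $\mathcal K$ containing the integer hull of $\mathcal P=\mathcal P(\mathbf A,\mathbf b)$. We call it **faithful** if it is disjoint from every face of $\mathcal P$ that contains no integer point. Suppose that for every objective, $\mathcal K$ closes some positive fraction of the gap between the linear and the integer optimum. Then $\mathcal K$ is faithful, as one sees from an objective whose set of minimizers is the given face. For the incidence matrices studied in [7], a compact faithful relaxation exists for every $\mathbf b$; see Section 7.

Lower bounds for faithful relaxations must handle a slack matrix shifted by an arbitrarily small amount. The bounds for matchings in [3, 14, 19, 25] use a fixed shift, and those in [23] weaken as the shift tends to zero. Arbitrarily small shifts correspond to the weak monotone linear programs of de Oliveira Oliveira and Pudlák [18]. They and Hrubeš [13] ask for explicit superpolynomial lower bounds in this model; see also [22]. Sheshadri [26] treats circuits of linear programs in which bit length is charged. The monotone circuit bounds of [4] do not transfer, because bipartite matching has a small monotone linear program.

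In this note, we show that Conditions (i) and (ii) do not guarantee a compact faithful relaxation for any $\Delta\ge2$.

## 2 Results

Let $G_N$ be the bipartite multigraph with sides $L$ and $R$ of size $N$ and edge set $E=L\times R\times\mathbb Z_\Delta$. The edge $e=(u,v,\gamma)$ has **label** $\gamma_e=\gamma\in\{0,\dots,\Delta-1\}$. Define
$$
\mathcal P_N:=\Big\{(\mathbf x,z)\in\mathbb R^E_+\times\mathbb R:\ \mathbf x(\delta(v))=1\ \ \forall v\in L\cup R,\quad \sum_{e}\gamma_ex_e-\Delta z=1\Big\}.
$$
Its integer points are the perfect matchings whose labels sum to $1$ modulo $\Delta$.

**Theorem 1.** *Fix $\Delta\ge2$ and set $n=\Delta N^2+1$. Then $\mathcal P_N=\mathcal P(\mathbf A,\mathbf b)\subseteq\mathbb R^n$ for a matrix $\mathbf A$ satisfying (i) and (ii), and every faithful relaxation of $\mathcal P_N$ has size $2^{\Omega(n^{1/20})}$. More precisely, every smaller relaxation admits a $0/1$ cost vector under which one of its points in $\mathcal P_N$ costs $0$, while every integer point costs at least $1$.*

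For $\Delta=2$, this is the polytope of Jia et al. [14], whose facets are studied in [16]. Their exponent for exact formulations is larger than ours. We have not optimized the exponent, and we claim nothing about semidefinite relaxations.

Theorem 1 has two consequences. A **monotone linear program** for a property of subgraphs of $G_N$ is a real system $\mathbf C\mathbf y\le\mathbf d+\mathbf B\boldsymbol\chi$ with $\mathbf B\ge\mathbf0$. It must be feasible exactly when $\boldsymbol\chi\in\{0,1\}^E$ describes a subgraph with the property.

**Corollary 1.** *Fix $\Delta\ge2$. A monotone linear program for having a perfect matching with label sum $1$ modulo $\Delta$ needs $2^{\Omega(N^{1/10})}$ inequalities. For $\Delta=2$ and some $j=j(N)$, the same holds for having a perfect matching with exactly $j$ edges of label $1$.*

**Corollary 2.** *Fix $\Delta\ge2$. There are systems in dimension $n$ that satisfy (i) and (ii) and have no faithful relaxation of polynomial size, although $\mathbf b$ arises from a vector in $\operatorname{span}(\mathbf A)$ by changing $O(\log^{11}n)$ entries by $\pm1$.*

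We briefly outline the proof. A faithful relaxation writes the number of edges that a vertex labeling violates in a matching as a sum of nonnegative rank-one matrices, one of which is strictly positive. We test this identity with a signed measure.

- Lemmas 2–4 show that the measure nearly vanishes on bounded low-rank matrices assembled from violations, however large their summands are.
- Lemmas 5–7 show that it is nearly nonnegative on bounded nonnegative functions.
- Lemma 8 rescales the rows so that these two additive estimates apply, even if the factors vary over arbitrarily many scales.

Several ingredients are borrowed. The labelings come from [14]. The measure starts from a functional in the style of Grigoriev [12]; parity systems on expanders are also used in [10, 19]. The rank argument follows Razborov's method, as developed by Pitassi and Robere [24]. Random planting is used in [6], and the extraction of spread sets in [1, 11]. Lemma 6 adapts the Fourier analysis of hidden matchings [9] and is related to global hypercontractivity [15]. The proof of Lemma 8 is a Collatz–Wielandt argument from nonlinear Perron–Frobenius theory.

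## 3 Preliminaries and notation

Throughout, $\Delta$ is fixed, constants depend only on $\Delta$, and $N$ is sufficiently large. Set $t:=\lfloor N^{1/10}\rfloor$ and $\omega:=e^{2\pi i/\Delta}$, and write $a_+:=\max\{a,0\}$.

A **labeling** $y$ assigns an element of $\mathbb Z_\Delta$ to each vertex of a set that is split into left and right vertices. It **satisfies** the edge $(u,v,\gamma)$ if $y_u-y_v=\gamma$, and **violates** it otherwise. Let $\operatorname{sum}(y)$ be the sum of the left values minus the sum of the right values. Let $Y$ be the set of labelings of $L\cup R$ with $\operatorname{sum}(y)=0$. Each $y\in Y$ violates an edge of every perfect matching with label sum $1$.

We use the characters $\chi_a(y):=\omega^{\operatorname{sum}(ay)}$, where $ay$ is the coordinatewise product. The degree of $\chi_a$ is $|\operatorname{supp}a|$. If $f$ has degree at most $j$ in independent uniform variables from $\mathbb Z_\Delta$, then hypercontractivity [17, Chapter 10], applied to the real and imaginary parts, gives
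$$
\|f\|_{2t}\le 2\,(2t\Delta)^{j/2}\|f\|_2. \tag{1}
$$
The left side is unchanged if the variables are conditioned on their signed sum, provided that there are more than $2tj$ of them.

For matrices, $\circ$ denotes the entrywise product and $\langle\mathbf M,\mathbf M'\rangle$ the sum of the entries of $\mathbf M\circ\mathbf M'$. Duality of the trace norm and the operator norm gives
$$
|\langle\mathbf M,\mathbf M'\rangle|\le\sqrt{\operatorname{rank}\mathbf M}\;\|\mathbf M\|_F\,\|\mathbf M'\|_{\rm op}. \tag{2}
$$

Set $\tau:=10^{-3}$ and $k:=5\cdot10^6$. By Friedman's theorem [8], there is a connected simple $2k$-regular graph $H=(V,F)$ on $t$ nodes whose nontrivial eigenvalues have absolute value at most $2k\tau$. Orient it so that every node has $k$ incoming and $k$ outgoing arcs. Note that $|F|=kt$.

## 4 Lemmas for Theorem 1

A node is **mixed** for $F'\subseteq F$ if it meets both $F'$ and $F\setminus F'$.

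**Lemma 1.** *If at most $t/20$ nodes are mixed for $F'$, then $|F'|\le0.01|F|$ or $|F'|\ge0.99|F|$. If $0.49|F|\le|F'|\le0.51|F|$, then at least $2t/3$ nodes are mixed.*

*Proof.* Let $\xi t$ nodes be mixed. Let $V_1$ and $V_0$ be the sets of nodes with all and with none of their arcs in $F'$. No arc joins these sets, so the expander mixing lemma gives $|V_0||V_1|\le\tau^2t^2$. By symmetry, assume $|V_0|\le\tau t$.

Every arc outside $F'$ lies within $V\setminus V_1$, which has at most $(\xi+\tau)t$ nodes. A second application of the mixing lemma gives
$$|F\setminus F'|\le\big((\xi+\tau)^2+\tau\big)|F|\le(\xi^2+4\tau)|F|.$$
Both claims follow. ∎

### 4.1 A small instance

A **block** has $k$ left ports, $k$ right ports, and $k\Delta$ disjoint **inner edges** of label $1$ on further vertices. A **pattern** is a labeling $z$ of the ports with $\operatorname{sum}(z)=0$. Let $Z$ be the set of patterns and $h:=|Z|$.

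**Lemma 2.** *Each pattern $z$ extends to a labeling $c(z)$ of the block that satisfies the inner edges and takes each value equally often on the left and on the right.*

*Proof.* For $i=1,\dots,k$, walk in $\mathbb Z_\Delta$ from the value of the $i$th left port to the value of the $i$th right port, using fewer than $\Delta$ steps of $+1$. The total number of steps is divisible by $\Delta$. Add closed walks of length $\Delta$ until there are $k\Delta$ steps.

Assign the steps to the inner edges. For a step from $a$ to $a+1$, label the right end $a$ and the left end $a+1$. Each walk then contributes the same multiset of values to both sides. ∎

Let $c(*)$ be the all-zero labeling of a block. By Lemma 2, each $z\in Z$ has a perfect matching $M_z$ of the block, with all labels $0$, that is satisfied by both $c(z)$ and $c(*)$.

Let $q\ge h$ be a constant chosen below. The set $T$ of **slots** consists of the vertices of $q$ blocks for each node of $H$. It has $N_0=O(t)$ vertices on each side.

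- A **column** $\pi$ assigns an element of $Z\cup\{*\}$ to each block. Through $c$, we view it as a labeling of $T$ with $\operatorname{sum}(\pi)=0$.
- A **row** $s$ selects one block at each node and assigns a pattern to each other block. The **type** of a block is either "selected" or the pattern assigned to it.

At each node, associate the outgoing arcs with the left ports and the incoming arcs with the right ports. Set $\gamma_e=1$ for one arc $e\in F$, and $\gamma_e=0$ for the others. A row $s$ defines a perfect matching $M(s)$ of $T$ with label sum $1$, consisting of

- $M_z$ on each block of type $z$,
- the inner edges of the selected blocks, and
- for each arc $e$, an edge of label $\gamma_e$ between the corresponding ports of the selected blocks.

For $\mathbf z\in Z^V$, let $z_e^L$ and $z_e^R$ be the values at the two ports of the arc $e$. For $a\in\mathbb Z_\Delta^F$, define
$$
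\Psi_a(\mathbf z):=\prod_{e\in F}\omega^{a_e(z^L_e-z^R_e-\gamma_e)},\qquad
\Phi:=\sum_{|\operatorname{supp}a|<|F|/2}\Psi_a .
$$
The function $\Phi$ is real and $|\Phi|\le\Delta^{kt}$. Up to a constant factor, $\Psi_a$ is a product of characters $\psi_{a,v}$ of $Z$, one for each node. The character $\psi_{a,v}$ is trivial if $a$ is constant on the arcs at $v$. Otherwise it sums to zero over $Z$.

Set
$$
\varepsilon:=q^{-1/4},\qquad \kappa:=\sqrt{1+h\varepsilon^2},\qquad \theta:=1+\frac{\kappa-1}{h},\qquad \eta:=\frac{\varepsilon^2}{\kappa\theta}\in(0,1).
$$
Given $s$, draw a column with independent blocks as follows. A selected block receives a uniform pattern. A block of type $z$ receives $*$ with probability $\eta$, and $z$ otherwise.

Let $\sigma(\pi\mid s)$ be the probability of $\pi$ multiplied by the value of $\Phi$ on the patterns of the selected blocks. Let $\boldsymbol\sigma$ be the matrix of these numbers divided by the number of rows. For a labeling $w$ of $I\subseteq T$, let $\sigma(w\mid s)$ be the sum of $\sigma(\pi\mid s)$ over the columns extending $w$. Set $\eta_0:=\min\{\eta,1-\eta,1/h\}$.

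**Lemma 3.** *The constant $q$ can be chosen so that the following hold whenever $|I|\le t/20$.*

1. *The numbers $\sigma(w\mid s)$ sum to $1$ over the labelings $w$ of $I$, and depend only on the types of the blocks meeting $I$. Each is either $0$ or at least $\eta_0^{|I|}$.*
2. *If $w$ violates an edge of $M(s)$ within $I$, then $\sigma(w\mid s)=0$.*
3. *Fix $w$ and the types of the blocks meeting $I$ so that $\sigma(w\mid s)=0$. Call the rectangle formed by the rows with these types and the columns extending $w$* **null**. *Suppose $\mathbf M$ has entries in $[-1,1]$ and is a sum of $r$ rank-one matrices, each supported on some null rectangle. Then $|\langle\mathbf M,\boldsymbol\sigma\rangle|\le\sqrt r\,2^{-t}$.*

*Proof.* Let $Q$ be the set of blocks meeting $I$, and let $U$ be the set of nodes whose selected block is in $Q$. Let $\mathcal A$ be the group of all $a$ that are constant on the arcs at each node outside $U$. By Lemma 1, each $a\in\mathcal A$ has support of size at most $0.01|F|$ or at least $0.99|F|$. Hence those of the first kind form a subgroup $\mathcal A_0$.

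Averaging $\Phi$ over the patterns outside $U$ leaves
$$
\sum_{a\in\mathcal A_0}\Psi_a(\mathbf z). \tag{3}
$$
Since $a\mapsto\Psi_a(\mathbf z)$ is a character, (3) equals $|\mathcal A_0|$ or $0$. It equals $1$ when $U=\varnothing$, because $H$ is connected. The total weight of an assignment $\pi_Q$ to the blocks in $Q$ is its probability times (3). This proves Part 1.

An edge within a block is violated with probability zero. If the edge of an arc $e$ is violated, then the unit vector at $e$ lies in $\mathcal A_0$ and has $\Psi_a(\mathbf z)\ne1$, so (3) vanishes. This proves Part 2.

For Part 3, we factor $\boldsymbol\sigma$ entrywise. In $\mathbb R^{Z\cup\{*\}}$, define for $z\in Z$
$$
\phi_z:=\mathbf e_z-\varepsilon\mathbf e_*,\qquad
\phi'_z:=\phi_z-\frac{1-1/\kappa}{h}\sum_{z'\in Z}\phi_{z'},\qquad
\beta:=\sum_{z'\in Z}\mathbf e_{z'}+\varepsilon^{-1}\mathbf e_*.
$$
The Gram matrix of the $\phi_z$ is $\mathbf I+\varepsilon^2\mathbf 1\mathbf 1^\top$. It follows that the $\phi'_z$ are orthonormal. They are also orthogonal to $\beta$. Direct computation gives
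$$\phi_z\circ\phi'_z=\theta\big((1-\eta)\mathbf e_z+\eta\,\mathbf e_*\big).$$

At one node, a row has $m_0:=qh^{q-1}$ possible choices. For a function $\psi$ on $Z$, extended by $\psi(*)=0$, define a matrix $\mathbf C_\psi$ with one row for each choice. That row is the tensor product, over the $q$ blocks, of $\psi$ for the selected block and $\phi_z$ for each block of type $z$. Define $\mathbf B$ in the same way, using $\beta$ and $\phi'_z$.

We need two properties. First, if $\psi$ sums to zero, then $\psi=\sum_z\psi(z)\phi_z$, and so
$$
\operatorname{rank}\mathbf C_\psi\le h^q=m_0\,h/q. \tag{4}
$$
Second, the rows of $\mathbf B$ are orthogonal, so $\|\mathbf B\|_{\rm op}^2=h+\sqrt q$.

With $S:=m_0h\theta^{q-1}$, the matrix $\mathbf C_1\circ\mathbf B/S$ is the joint distribution of the row and the column at one node. We have $\|\mathbf C_1\|_F^2=m_0h(1+\varepsilon^2)^{q-1}$. Moreover, $\theta^2\ge1+\varepsilon^2-h\varepsilon^4/4$ and $\theta\ge1$, so $(1+\varepsilon^2)/\theta^2\le1+h/(4q)$. Therefore
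$$
\frac{\|\mathbf C_1\|_F^2\,\|\mathbf B\|_{\rm op}^2}{S^2}\le\frac{2e^{h/4}\sqrt q}{m_0}. \tag{5}
$$
Let $\mathbf C$ be $\mathbf C_1^{\otimes t}$ with each nonzero entry multiplied by the corresponding value of $\Phi$. Then $\boldsymbol\sigma=\mathbf C\circ\mathbf B^{\otimes t}/S^t$.

Split a null rectangle into at most $(h+1)^t$ pieces according to $\pi_Q$. On each piece, either $\pi_Q$ has probability zero, in which case $\mathbf C$ vanishes, or (3) is zero. In the second case, some $a_0\in\mathcal A_0$ has a constant value $\Psi_{a_0}=\lambda\ne1$ on the piece. There,
$$(1-\lambda)\Phi=\Phi-\Psi_{a_0}\Phi .$$
After cancellation, every $\Psi_a$ remaining on the right has $0.49|F|\le|\operatorname{supp}a|\le0.51|F|$. By Lemma 1 and (4), the corresponding matrix $\bigotimes_v\mathbf C_{\psi_{a,v}}$ has rank at most $m_0^t(h/q)^{2t/3}$. There are at most $\Delta^{kt}$ such terms.

Entrywise multiplication by a rank-one matrix does not increase rank. Hence
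$$
\operatorname{rank}(\mathbf M\circ\mathbf C)\le r\big((h+1)\Delta^k\,m_0\,(h/q)^{2/3}\big)^t .
$$
Also, $\|\mathbf M\circ\mathbf C\|_F\le\Delta^{kt}\|\mathbf C_1\|_F^t$. By (2) and (5),
$$
|\langle\mathbf M,\boldsymbol\sigma\rangle|^2\le r\big(2(h+1)h^{2/3}e^{h/4}\Delta^{3k}\,q^{-1/6}\big)^t .
$$
Choose $q$ so that the expression in parentheses is at most $1/4$. ∎

### 4.2 Planting the small instance

Let $X$ be the set of triples $x=(s,\iota,M')$, where

- $s$ is a row,
- $\iota:T\to L\cup R$ is an injection that preserves sides, and
- $M'$ is a perfect matching of the remaining vertices with label sum $0$.

Let $\mu$ be the uniform measure on $X$. The perfect matching $M(x):=\iota(M(s))\cup M'$ has label sum $1$. Let $\operatorname{viol}(x,y)$ be the number of its edges violated by $y$.

Define
$$
D(x,y):=\Delta^{2N_0-1}\,\sigma(y\circ\iota\mid s)\prod_{e\in M'}\Delta\cdot\mathbf 1[y\text{ satisfies }e].
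$$
This vanishes for $y\notin Y$. Expectations over $y$ are uniform on $Y$ unless stated otherwise. We have $\mathbb E_y|D(x,y)|\le\Delta^{kt}$. For $u:X\to\mathbb R$ and $\mathbf M\in\mathbb R^{X\times Y}$, set
$$
\Lambda_y(u):=\mathbb E_{x\sim\mu}[D(x,y)u(x)],\qquad \Lambda(\mathbf M):=\mathbb E_y\Lambda_y(\mathbf M(\cdot,y)).
$$

We identify $x$ with a set of **atoms**. These are the edges of $M'$ and, for each slot $i$, the triple consisting of $\iota(i)$, $i$, and the type of the block of $i$. There are at most $N^3$ possible atoms.

For a set $\alpha$ of atoms, write $X_\alpha:=\{x:\alpha\subseteq x\}$. By symmetry among the vertices on each side,
$$
\mu(X_\alpha)\le(2/N)^{|\alpha|}\qquad\text{if }|\alpha|\le N/2. \tag{6}
$$

A **core** is a set $\alpha$ with $X_\alpha\neq\varnothing$ and $|\alpha|\le t/40$. Let $V(\alpha)$ be the set of its vertices, and let $I$ be the set of its slots. If $y$ violates an edge in $\alpha$, set $p_\alpha(y):=0$. Otherwise, set
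$$p_\alpha(y):=\Delta^{|\alpha|}\,\sigma\big((y\circ\iota)|_I\mid s\big)$$
for any $(s,\iota,M')\in X_\alpha$. By Lemma 3, this is well defined and depends only on $y|_{V(\alpha)}$. Moreover,
$$
\mathbb E_y\,p_\alpha(y)=1\qquad\text{and}\qquad p_\alpha(y)\in\{0\}\cup[\eta_0^{|\alpha|},\Delta^{|\alpha|}]. \tag{7}
$$
If $w$ is a labeling of $V(\alpha)$ with $p_\alpha(w)=0$, we call the rectangle $X_\alpha\times\{y:y|_{V(\alpha)}=w\}$ **null**. A matrix has **null order** at most $r$ if it is a sum of at most $r$ rank-one matrices, each supported on a null rectangle.

**Lemma 4.** *The matrix $\operatorname{viol}$ has null order at most $N^7$. If $\mathbf M$ has null order at most $r$ and entries in $[-1,1]$, then $|\Lambda(\mathbf M)|\le\sqrt r\,2^{-t}$.*

*Proof.* Each edge of $M(x)$ is determined by one edge atom, or by the two slot atoms at its ends. Split $\operatorname{viol}$ according to this core and the two values of $y$ on it. The resulting rectangles are null, by definition or by Lemma 3(2).

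For the second claim, choose $\iota$ and $M'$ uniformly, and then choose a uniform labeling of the vertices of $M'$ that satisfies $M'$. These choices restrict $\mathbf M$ to a matrix $\mathbf M'$ indexed by rows and columns of the small instance, and $\Lambda(\mathbf M)$ is the expectation of $\langle\mathbf M',\boldsymbol\sigma\rangle$. Each null rectangle restricts to an empty rectangle or to a null rectangle of the small instance. Apply Lemma 3(3). ∎

Set $\delta_0:=\Delta^{-2kt}$. A pair $(\alpha,W)$ is **regular** if $\alpha$ is a core, $W\subseteq X_\alpha$, $\mu(W)\ge\delta_0^5$, and
$$
|W\cap X_{\alpha'}|\le N^{-3|\alpha'|/4}\,|W|
$$
for every set $\alpha'$ of at most $N/4$ atoms that is disjoint from $\alpha$.

**Lemma 5.** *If $X'\subseteq X$ and $\mu(X')\ge\delta\ge\delta_0$, then there is a regular pair $(\alpha,W)$ with $W\subseteq X'$, $N^{|\alpha|}\le\delta^{-5}$ and $\mu(W)\ge\delta^5$.*

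*Proof.* Choose $\alpha$ with $|\alpha|\le N/2$ to maximize $\mu(X'\cap X_\alpha)N^{3|\alpha|/4}$, and put $W:=X'\cap X_\alpha$. Comparing with the empty set and using (6), we obtain
$$\delta\le\mu(W)N^{3|\alpha|/4}\le(2N^{-1/4})^{|\alpha|}\le N^{-|\alpha|/5}.$$
This gives both bounds, and also $|\alpha|=O(t/\log N)\le t/40$. The remaining condition follows from maximality. ∎

**Lemma 6.** *If $(\alpha,W)$ is regular, then*
$$
\mathbb E_y\Big(\frac{p_\alpha(y)}2-\frac{\Lambda_y(\mathbf 1_W)}{\mu(W)}\Big)_+\le2^{-t}.
$$

*Proof.* Condition on the values $w$ of $y$ on $V(\alpha)$. We may assume that $w$ satisfies the edges in $\alpha$, since otherwise both terms vanish. Let $U$ be the set of remaining vertices. Call the slots and the edges of $M'$ that lie in $U$ **free**.

Let $\nu$ and $\mu_\alpha$ be the uniform measures on $W$ and $X_\alpha$. Let $\xi$ denote all of $x$ except the labels of the free edges. Under $\mu_\alpha$ and given $\xi$, these labels are uniform subject to their sum.

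Consider $G:=\mathbb E_{x\sim\nu}[\Delta D(x,\cdot)]$ as a function on all of $\mathbb Z_\Delta^U$. Call $a\in\mathbb Z_\Delta^U$ **closed** for $\xi$ if it agrees on the two ends of each free edge $e$, and write $a_e$ for the common value. Expanding the edge indicators in characters gives $\widehat G(a)=\mathbb E_\nu b_a$, where
$$
b_a(x)=\mathbf 1[a\text{ closed}]\cdot\varphi_\xi(a)\cdot\omega^{-\sum_{e\text{ free}}a_e\gamma_e}.
$$
Here $\varphi_\xi(a)$ depends on $a$ only through the free slots. It equals $\Delta^{|\alpha|}$ times a sum of the weights $\sigma(\pi\mid s)$ over the columns that agree with $w$, each multiplied by a character of the free slots.

In particular, $\varphi_\xi(0)=p_\alpha(w)$, and always $|\varphi_\xi(a)|\le\Delta^{(k+1)t}$. If $|\operatorname{supp}a|\le t/40$, then $|\varphi_\xi(a)|\le p_\alpha(w)$ by Lemma 3(1). With $P:=p_\alpha(w)+4^{-t}$, it follows that
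$$
|\varphi_\xi(a)|\le P\cdot O(1)^{|\operatorname{supp}a|}. \tag{8}
$$

Set $J:=2N_0+2t=O(t)$, and let $G_j$ be the part of $G$ of degree $j$. Call $a$ **far** if it differs from every constant vector in more than $J$ coordinates, and let $G_{\rm far}$ collect the far terms.

Since $G$ vanishes outside $Y$, it is invariant under multiplication by $\omega^{\operatorname{sum}(y)}$. Hence the terms near each of the $\Delta$ constant vectors make the same contribution on $Y$. For $y\in Y$ we obtain
$$
\frac{\Lambda_y(\mathbf 1_W)}{\mu(W)}=\frac{G(y)}{\Delta}=p_\alpha(w)+\sum_{j=1}^JG_j(y)+\frac{G_{\rm far}(y)}\Delta . \tag{9}
$$

*Terms of low degree.* Let $|\operatorname{supp}a|=j$ with $1\le j\le J$. If $a$ is closed, then between $j/2$ and $j$ atoms of $x$ meet its support. Each is a slot atom or an edge inside the support, so there are $O(t)^j$ possibilities for this set of atoms. By regularity,
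$$
\nu(a\text{ closed})\le O(t)^jN^{-3j/8}. \tag{10}
$$

Choose a unit vector $(c_a)$, indexed by the $a$ of degree $j$, such that $\|G_j\|_2=|\mathbb E_\nu Q|$ for $Q:=\sum_ac_ab_a$. Given $\xi$, the function $Q$ has degree at most $j/2$ in the free labels. Let $v(\xi)$ be the Euclidean norm of its coefficient vector.

Each coefficient combines at most $(2N_0\Delta)^j$ indices $a$, which differ only on the slots. By Cauchy–Schwarz, (8) and (10),
$$
\mathbb E_\nu v^2\le P^2\,O(t)^j\sum_a|c_a|^2\,\nu(a\text{ closed})\le P^2\,O(t)^{2j}N^{-3j/8}.
$$
The density of $\nu$ with respect to $\mu_\alpha$ is at most $\delta_0^{-5}=2^{O(t)}$. Applying (1) for each $\xi$, with the convention $0/0=0$, gives
$$
\big(\mathbb E_\nu|Q/v|^{2t}\big)^{1/(2t)}\le O(t)^{j/4}.
$$
Another application of Cauchy–Schwarz yields $\|G_j\|_2\le P\big(O(t^{5/4})N^{-3/16}\big)^j$.

Now apply (1) in the variables $y$, and note that $t^{7/4}N^{-3/16}=o(1)$. Under the conditional distribution of $y$, the sum $G':=\sum_{j=1}^JG_j$ therefore satisfies $\|G'\|_{2t}=o(P)$. Since $P\le\Delta^t+1$,
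$$
\mathbb E_y\big(|G'|-P/2\big)_+\le\frac P2\,\mathbb E_y\big(2|G'|/P\big)^{2t}\le4^{-t}. \tag{11}
$$

*Far terms.* Under $\mu_\alpha$ and given $\iota$, the free edges form a uniform perfect matching between two sets of size $N'\ge N/2$. A vector $a$ can be closed only if each value $c$ occurs the same number $n_c$ of times in both sets. In that case it is closed with probability $\prod_cn_c!/N'!$. If $a$ is far, then $t\le\max_cn_c\le N'-t$. Thus
$$\mu_\alpha(a\text{ closed})\le\binom{N'}t^{-1}\le N^{-t/2}.$$

Let $\rho$ be the density of $\nu$ with respect to $\mu_\alpha$, and put $\widehat\rho_\xi(a):=\mathbb E_{\mu_\alpha}\big[\rho\,\omega^{-\sum a_e\gamma_e}\mid\xi\big]$. For far $a$, Cauchy–Schwarz gives
$$
|\widehat G(a)|^2\le N^{-t/2}\,\mathbb E_\xi\big[\mathbf 1[a\text{ closed}]\,|\varphi_\xi(a)|^2\,|\widehat\rho_\xi(a)|^2\big].
$$
We sum this over $a$. The slot coordinates contribute a factor $2^{O(t)}$. By Parseval's identity, the edge coordinates contribute $\Delta\,\mathbb E[\rho^2\mid\xi]$, and $\mathbb E\rho^2\le\delta_0^{-5}$. Hence $\|G_{\rm far}\|_2^2\le2^{O(t)}N^{-t/2}$.

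Conditioning on $y\in Y$ costs a further factor $\Delta$, so $\mathbb E_y|G_{\rm far}|\le4^{-t}$. Together with (9) and (11), this bounds the expectation in the lemma by $\tfrac52\cdot4^{-t}\le2^{-t}$. ∎

**Lemma 7.** *If $(\alpha,W)$ is regular and $\mathbf 1_W\le u\le1$, then*
$$\mathbb E_y\big(\mu(W)p_\alpha(y)/2-\Lambda_y(u)\big)_+\le3\cdot2^{-t}.$$

*Proof.* By Lemma 5, any set $X'\subseteq X$ splits into sets from regular pairs and a remainder of measure less than $\delta_0$. Apply Lemma 6 to these sets, and bound the contribution of the remainder by $\delta_0\Delta^{kt}\le2^{-t}$. This gives $\mathbb E_y(-\Lambda_y(\mathbf 1_{X'}))_+\le2\cdot2^{-t}$.

By convexity, the same bound holds for every function with values in $[0,1]$. Apply it to $u-\mathbf 1_W$, and apply Lemma 6 to $\mathbf 1_W$. ∎

### 4.3 Rescaling

Fix $r$ with $N\le r\le2^t$. Let $\mathcal W$ be the family of regular pairs $(\alpha,W)$ with $N^{|\alpha|}\le r^5$ and $\mu(W)\ge r^{-5}$. Let $\mathcal C$ be the set of cores that occur in $\mathcal W$. By (6), $(\varnothing,X)\in\mathcal W$. Since $N$ is large, every $\alpha\in\mathcal C$ satisfies
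$$
|\mathcal C|\le r^{20},\qquad\Delta^{2|\alpha|}\le r,\qquad\eta_0^{|\alpha|}\ge1/r. \tag{12}
$$
For $u:X\to\mathbb R_+$ and $\alpha\in\mathcal C$, define
$$
u^\alpha:=\max_{W:(\alpha,W)\in\mathcal W}\ \min_{x\in W}u(x),\qquad
\overline u(x):=\max_{\alpha\in\mathcal C:\ \alpha\subseteq x}u^\alpha .
$$

**Lemma 8.** *Let $f_1,\dots,f_{r'}:X\to\mathbb R_+$, where $r'<r$ and $f_1\equiv1$. There is a nonzero $g:X\to\mathbb R_+$ such that $gf_i\le\overline{gf_i}$ for all $i$.*

*Proof.* For every $u$, the set $\{x:u(x)>\overline u(x)\}$ has measure less than $1/r$. Otherwise, by Lemma 5, it contains a set $W$ with $(\alpha,W)\in\mathcal W$. A minimizer $x$ of $u$ on $W$ would then satisfy $u(x)\le u^\alpha\le\overline u(x)$, a contradiction.

Define a continuous map $\Theta$ on $\mathbb R_+^X$ by
$$
(\Theta g)(x):=\min_{i:\,f_i(x)>0}\ \overline{gf_i}(x)/f_i(x).
$$
By the first paragraph and a union bound, every $g$ has a point $x$ with $(\Theta g)(x)\ge g(x)$.

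Let $\zeta>0$. Apply Brouwer's theorem to the map $g\mapsto(\Theta g+\zeta\mathbf 1)/\|\Theta g+\zeta\mathbf 1\|_1$ on the probability simplex. This gives $g$ and $\lambda>0$ with $\Theta g+\zeta\mathbf 1=\lambda g$. At the point $x$ above we have $\lambda g(x)>g(x)$, so $\lambda>1$. Thus $\Theta g+\zeta\mathbf 1\ge g$. A limit point as $\zeta\to0$ lies in the simplex and satisfies $\Theta g\ge g$. ∎

## 5 A proof of Theorem 1

We first check (i) and (ii), as is done for $\Delta=2$ in [21]. Write each equation of $\mathcal P_N$ as two inequalities, and let $\mathbf A$ be the resulting matrix.

The column of $z$ is nonzero only in the two opposite rows of the congruence, where it equals $\pm\Delta$. The other rows form a totally unimodular matrix. Expanding along this column proves (i).

Let $\mathbf D$ be the node-edge incidence matrix of $G_N$. The columns of $[\mathbf I\ \ \mathbf D]$ represent a graphic matroid, because $G_N$ is bipartite. So the columns of $[\mathbf D^\top\ \ {-\mathbf I}]$ represent a cographic one. The row matroid of $\mathbf A$ arises from it by adding a coloop and parallel elements. This proves (ii).

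For $y\in Y$, let $\mathbf c_y\in\{0,1\}^E$ indicate the edges violated by $y$. Let $\mathcal F_y$ be the face of $\mathcal P_N$ on which $\mathbf c_y^\top\mathbf x=0$. Every integer point has $\mathbf c_y^\top\mathbf x\ge1$. It therefore suffices to bound from below the size $\ell$ of a relaxation $\mathcal K$ that avoids all the faces $\mathcal F_y$.

The polytope $\mathcal K\cap\mathcal P_N$ has a formulation with $\ell+\Delta N^2$ inequalities and some equations. The minimum of $\mathbf c_y$ over it is positive. Fix a lift of each matching $M(x)$ to this formulation. Linear programming duality gives
$$
\operatorname{viol}(x,y)=\sum_{i=1}^{r'}f_i(x)\,h_i(y),\qquad r'=\ell+\Delta N^2+1, \tag{13}
$$
with $f_i,h_i\ge0$. Here $f_1\equiv1$ and $h_1(y)>0$ is the minimum. The other $f_i$ are the slacks of the lifts, and the other $h_i$ are dual multipliers.

Set $r:=2r'$. We show that $r\ge2^{t/30}$, so we may assume $r\le2^t$. Take $g$ from Lemma 8 and put $u_i:=gf_i$. Define
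$$
\lambda_i(y):=\max\{u_i^\alpha:\alpha\in\mathcal C,\ p_\alpha(y)>0\},
$$
and let $\alpha_i(y)$ attain the maximum. The empty core is always eligible. Let $g'(y)$ be the reciprocal of $\sum_i\lambda_i(y)h_i(y)$ if this sum is positive, and let $g'(y)=0$ otherwise. The matrix
$$
\mathbf M(x,y):=g'(y)\sum_ih_i(y)\min\{u_i(x),\lambda_i(y)\}
$$
has entries in $[0,1]$. We estimate $\Lambda(\mathbf M)$ in two ways.

*Upper bound.* By (13),
$$
\mathbf M(x,y)=g(x)g'(y)\operatorname{viol}(x,y)-\sum_ig'(y)h_i(y)\big(u_i(x)-\lambda_i(y)\big)_+ .
$$
The first term has null order at most $N^7$ by Lemma 4.

For each $x$, choose $\beta_i(x)\in\mathcal C$ with $\beta_i(x)\subseteq x$ that attains $\overline{u_i}(x)$. If $u_i(x)>\lambda_i(y)$, then Lemma 8 gives $u_i^{\beta_i(x)}>\lambda_i(y)$, which forces $p_{\beta_i(x)}(y)=0$.

Split the $i$th summand according to $\beta_i(x)$, $\alpha_i(y)$, and the values of $y$ on $V(\beta_i(x))$. Each nonzero piece has rank one and is supported on a null rectangle. By (12), $\mathbf M$ has null order at most $N^7+r\cdot r^{40}\cdot r\le r^{44}$. Lemma 4 gives
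$$
\Lambda(\mathbf M)\le r^{22}\,2^{-t}. \tag{14}
$$

*Lower bound.* Whenever $u_i^\alpha>0$, put $u_{i,\alpha}:=\min\{u_i/u_i^\alpha,1\}$. This function equals $1$ on some set $W$ with $(\alpha,W)\in\mathcal W$. By Lemma 7, (7) and (12),
$$
\Lambda_y(u_{i,\alpha})\ge\tfrac12r^{-6}-\operatorname{err}_{i,\alpha}(y)\qquad\text{whenever }p_\alpha(y)>0,
$$
where $\operatorname{err}_{i,\alpha}\ge0$ has expectation at most $3\cdot2^{-t}$.

If $g'(y)>0$, then $\mathbf M(\cdot,y)$ is a convex combination of the functions $u_{i,\alpha_i(y)}$ with $\lambda_i(y)>0$. Otherwise it is zero.

Since $u_1=g$ is nonzero and $u_1\le\overline{u_1}$, some $\alpha\in\mathcal C$ has $u_1^\alpha>0$. As $h_1>0$, we have $g'(y)>0$ whenever $p_\alpha(y)>0$. By (7) and (12), this event has probability at least $1/r$. Hence
$$
\Lambda(\mathbf M)\ge\tfrac12r^{-7}-3r^{21}\,2^{-t}. \tag{15}
$$

Comparing (14) and (15) gives $r^{30}\ge2^t$. Therefore $\ell=2^{\Omega(N^{1/10})}=2^{\Omega(n^{1/20})}$. ∎

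## 6 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Given a monotone linear program, let
$$\mathcal K:=\{(\mathbf x,z):\exists\,\mathbf y\text{ with }\mathbf C\mathbf y\le\mathbf d+\mathbf B\mathbf x\}.$$
This polyhedron contains every integer point of $\mathcal P_N$. Suppose it contains a point of some face $\mathcal F_y$. That point has $\mathbf x\le\mathbf 1-\mathbf c_y$. Since $\mathbf B\ge\mathbf 0$, the program accepts the subgraph of edges satisfied by $y$. This is impossible, because all perfect matchings of that subgraph have label sum $0$. So the bound of Section 5 applies to $\mathcal K$.

For $\Delta=2$, form $\mathcal K_j$ in the same way from a smallest program for each odd $j\le N$. The convex hull of the polytopes $\mathcal K_j\cap\mathcal P_N$ is a relaxation that avoids every face $\mathcal F_y$. By Balas' theorem [2], its size is at most the sum of the sizes of the programs plus $O(N^3)$. Hence one of the programs has $2^{\Omega(N^{1/10})}$ inequalities. ∎

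*Proof of Corollary 2.* In the system for $\mathcal P_N$, replace the $4N$ right-hand sides of the degree constraints by $0$. The resulting vector is a multiple of the column of $z$.

Now take $N=\lceil\log^{11}n\rceil$ and add variables until the dimension is $n$, fixing each to zero by two opposite inequalities. This preserves (i) and (ii). By Theorem 1, every faithful relaxation has size $2^{\Omega(\log^{1.1}n)}$. ∎

## 7 Faithful relaxations for incidence matrices

We conclude by showing that Theorem 1 has no analogue for the incidence matrices that motivated [21]. The argument combines two standard tools, rounding by 2-SAT and the shortest-path formulation of odd cycle inequalities, and we claim no novelty for it.

**Proposition 1.** *Let $\mathbf A$ be the edge-node incidence matrix of a graph with $n$ nodes and $m$ edges. For every $\mathbf b\in\mathbb Z^m$, the polyhedron $\mathcal P(\mathbf A,\mathbf b)$ has a faithful relaxation of size $O(nm)$.*

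*Proof.* At an integer point, the total slack along a closed walk $C$ has the parity of $\mathbf b(C)$. Let $\mathcal K\subseteq\mathcal P(\mathbf A,\mathbf b)$ require total slack at least $1$ whenever $\mathbf b(C)$ is odd. Shortest-path potentials in the double cover defined by the parities of $\mathbf b$, one system for each starting node, describe $\mathcal K$ with $O(nm)$ inequalities.

Let $\mathcal F$ be a nonempty face without integer points. It contains a half-integral point $\mathbf x$. Rounding the fractional coordinates of $\mathbf x$ within $\mathcal F$ is a 2-SAT problem. An edge that is tight at $\mathbf x$ forbids rounding both ends up, and an edge that is tight on all of $\mathcal F$ also forbids rounding both ends down.

This problem is unsatisfiable, so some closed chain of implications passes through a literal and its negation. The inequalities along the chain sum to zero, so its edges are tight on all of $\mathcal F$. The part of the chain from the literal to its negation is an odd closed walk $C$ through fractional coordinates. Thus $\mathbf b(C)$ is odd, while the slack along $C$ vanishes on $\mathcal F$. Hence $\mathcal K\cap\mathcal F=\varnothing$. ∎

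## References

1. Alweiss, R., Lovett, S., Wu, K., Zhang, J.: Improved bounds for the sunflower lemma. Annals of Mathematics 194 (2021)
2. Balas, E.: Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. SIAM Journal on Algebraic and Discrete Methods 6 (1985)
3. Braun, G., Pokutta, S.: The matching polytope does not admit fully-polynomial size relaxation schemes. arXiv:1403.6710
4. Cavalar, B., Göös, M., Riazanov, A., Sofronova, A., Sokolov, D.: Monotone circuit complexity of matching. arXiv:2507.16105
5. Cevallos, A., Weltge, S., Zenklusen, R.: Lifting linear extension complexity bounds to the mixed-integer setting. In: SODA (2018)
6. Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D.: Approximate constraint satisfaction requires large LP relaxations. Journal of the ACM 63 (2016)
7. Conforti, M., Fiorini, S., Huynh, T., Weltge, S.: Extended formulations for stable set polytopes of graphs without two disjoint odd cycles. Mathematical Programming 192 (2022)
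8. Friedman, J.: A proof of Alon's second eigenvalue conjecture and related problems. Memoirs of the AMS 195 (2008)
9. Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R., de Wolf, R.: Exponential separations for one-way quantum communication complexity, with applications to cryptography. In: STOC (2007)
10. Göös, M., Jain, R., Watson, T.: Extension complexity of independent set polytopes. SIAM Journal on Computing 47 (2018)
11. Göös, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D.: Rectangles are nonnegative juntas. SIAM Journal on Computing 45 (2016)
12. Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoretical Computer Science 259 (2001)
13. Hrubeš, P.: On ε-sensitive monotone computations. Computational Complexity 29 (2020)
14. Jia, X., Svensson, O., Yuan, W.: The exact bipartite matching polytope has exponential extension complexity. In: SODA (2023)
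15. Keevash, P., Lifshitz, N., Long, E., Minzer, D.: Hypercontractivity for global functions and sharp thresholds. Journal of the AMS 37 (2024)
16. Nägele, M., Nöbel, C., Zenklusen, R.: On the complexity of the odd-red bipartite perfect matching polytope. arXiv:2603.18232
17. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
18. de Oliveira Oliveira, M., Pudlák, P.: Representations of monotone Boolean functions by linear programs. ACM Transactions on Computation Theory 11 (2019)
19. OpenAI: Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math (2026)
20. Oxley, J.: Matroid Theory, 2nd edn. Oxford University Press (2011)
21. Paat, J., Walsh, Z., Xu, L.: Extended formulations for the integer hull of strictly Δ-modular cographic polyhedral cones. arXiv:2311.06017
22. Part, F.: Nonnegative rank bounds for the algebraic monotone calculus. arXiv:2611.01055
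23. Pelleriti, N., Pokutta, S.: Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578
24. Pitassi, T., Robere, R.: Lifting Nullstellensatz to monotone span programs over any field. In: STOC (2018)
25. Rothvoss, T.: The matching polytope has exponential extension complexity. Journal of the ACM 64 (2017)
26. Sheshadri, K.: Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471
27. Veselov, S., Chirkov, A.: Integer program with bimodular matrix. Discrete Optimization 6 (2009)
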